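\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathscr{A}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ep}{\hfill$\Box$\medskip}

\begin{document}
\title{On $Q$-Tensors and Diagonally Oriented Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A tensor is a $Q$-tensor if its complementarity problem is solvable for every constant vector. Huang, Suo and Wang proved that the $Q$, $R_0$, $R$ and $ER$ properties coincide for strong $P_0$-tensors and for nonnegative tensors. We prove this equivalence for a larger class, the diagonally oriented tensors, and show that solvability for a dense set of vectors is a fifth equivalent property. The strong $P_0$ condition requires all principal minors of the Jacobian matrix to be nonnegative on the whole space. Ours requires semi-positivity and the nonnegativity of one minor at certain points of the nonnegative orthant, after small diagonal perturbations whose directions fill an arbitrarily narrow open cone. For every order $m\geq3$ and dimension $n\geq4$, a cone of dimension $n-1$ does not suffice. We also show that every strong $P_0$-tensor of odd order defines a map with an identically zero component. This proves a conjecture of Huang, Suo and Wang.
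\vspace{3mm}

\noindent{\bf Key words:} $Q$-tensor, tensor complementarity problem, diagonally oriented tensor, strong $P_0$-tensor, topological degree
\vspace{3mm}

\noindent{\bf Mathematics Subject Classifications:} 90C33, 15A69, 47H11.
\end{abstract}

\section{Introduction}

The linear complementarity problem associated with $M\in\R^{n\times n}$ and $q\in\R^n$ asks for $x\geq0$ with $Mx+q\geq0$ and $x^T(Mx+q)=0$. The matrices for which it is solvable for every $q$ are the $Q$-matrices \cite{cps}. A long line of work looks for classes of matrices in which this property can be decided from the single problem with $q=0$.

Let $\A=(a_{i_1\cdots i_m})$ be a real tensor of order $m$ and dimension $n$, and put
$$
(\A x^{m-1})_i:=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
$$
The tensor complementarity problem TCP$(q,\A)$ is the system
$$
x\geq0,\qquad \A x^{m-1}+q\geq0,\qquad x^T(\A x^{m-1}+q)=0.
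$$
Following Song and Qi \cite{sq-q}, $\A$ is a {\it $Q$-tensor} if this system is solvable for all $q\in\R^n$, and an {\it $R_0$-tensor} if zero is the only solution for $q=0$.

Aganagi\'c and Cottle \cite{ac} proved that a $P_0$-matrix is a $Q$-matrix exactly when it is an $R_0$-matrix. The same is true of $L$-matrices \cite{pang}, symmetric semimonotone matrices \cite{gowda90} and nonnegative matrices \cite{danao}. By the recent proof of Stone's conjecture by Miri and Effati \cite{me}, it is also true of fully semimonotone matrices. For tensors, Huang, Suo and Wang \cite{hsw} found that the equivalence fails for the $P_0$-tensors of \cite{sq-p} and for those of \cite{dlq}. They established it for strong $P_0$-tensors and, by a separate argument, for nonnegative tensors. Later, Gowda, Luo, Qi and Xiu \cite{glqx} characterized the $Q$-tensors among $Z$-tensors, and Gowda \cite{gowda17} obtained solvability, with arbitrary lower order terms, for $R_0$-tensors of nonzero degree. Sharma and Palpandi \cite{sp} proved $Q\Rightarrow R_0$ for symmetric tensors of rank one, and of symmetric rank two when $n=2$. To our knowledge, \cite{hsw} is still the most general tensor version of the Aganagi\'c--Cottle theorem.

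After the preparations in Section 2, we introduce diagonally oriented tensors in Section 3 and prove the equivalence for them. The proof in \cite{hsw} compares two points and concludes that a whole open orthant of vectors $q$ is unsolvable. In the new class that conclusion can fail. We count the solutions of a perturbed problem with signs instead, and then apply Sard's theorem.

In Section 4, we show that the new class contains both classes treated in \cite{hsw}. It also contains every tensor whose Jacobian matrix, at each point of the nonnegative orthant, is either a $P_0$-matrix or nonnegative. It further contains every tensor whose problems become uniquely solvable under small diagonal perturbations from some open cone. A one-parameter family of examples shows that the cone may be arbitrarily narrow, and that the equivalence can fail when it collapses into a hyperplane.

Huang, Suo and Wang conjectured that the strong $P_0$-tensors form a proper subclass of the $P_0$-tensors of Ding, Luo and Qi \cite{dlq}. They proved the inclusion for even $m$ and for $n=2$ \cite[Section 3]{hsw}. In Section 5, we prove the conjecture through a structure theorem for odd orders. That theorem also shows that no strong $P_0$-tensor of odd order is a $Q$-tensor, whereas the new class has $Q$-tensors of every order. Section 6 concludes the paper.

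Throughout, $m\geq2$, $k:=m-1$, $[n]:=\{1,\ldots,n\}$, and $\T_{m,n}$ is the space of real tensors of order $m$ and dimension $n$. We write $F(x):=\A x^k$, and $F'(x)$ for the Jacobian matrix of $F$. The nonnegative and positive orthants are $\R^n_+$ and $\R^n_{++}$, the vector of ones is $e$, and $\supp x:=\{i:x_i\neq0\}$. The principal submatrix of $M$ indexed by $K$ is $M_{KK}$. We write $\A\in Q$ when $\A$ is a $Q$-tensor, and likewise for other classes.

\section{Preliminaries}

This section collects the definitions and known results that we use, followed by two lemmas on counting solutions.

\begin{Definition}
A tensor $\A\in\T_{m,n}$ is called
\begin{itemize}
\item[(i)] {\bf semi-positive} if every nonzero $x\geq0$ has an index $i$ with $x_i>0$ and $F_i(x)\geq0$;
\item[(ii)] {\bf a $P_0'$-tensor} if every nonzero $x\in\R^n$ has an index $i$ with $x_i\neq0$ and $x_i^kF_i(x)\geq0$;
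\item[(iii)] {\bf a strong $P_0$-tensor} ($\A\in SP_0$) if for all distinct $x,y\in\R^n$ there is an index $i$ with $x_i\neq y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\geq0$;
\item[(iv)] {\bf an $R$-tensor} if zero is the only solution of TCP$(te,\A)$ for every $t\geq0$;
\item[(v)] {\bf an $ER$-tensor} if there are no $t\geq0$ and nonzero $x\geq0$ with $F(x)+tx\geq0$ and $x^T(F(x)+tx)=0$.
\end{itemize}
\end{Definition}

Items (i) and (iv) are from \cite{sq-q}, (iii) is from \cite{hsw}, and (v) is from \cite{whb}. Item (ii) is the $P_0$-tensor of \cite{dlq}, under the name given to it in \cite{hsw}. Every $R$-tensor and every $ER$-tensor is an $R_0$-tensor.

\begin{Proposition}\label{known}
Let $\A\in\T_{m,n}$.
\begin{itemize}
\item[(i)] {\rm\cite{sq-q}} Every $R$-tensor is a $Q$-tensor.
\item[(ii)] {\rm\cite[Theorem 3.3]{whb}} For semi-positive $\A$, the properties $R_0$, $R$ and $ER$ are equivalent.
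\item[(iii)] {\rm\cite{hsw}} If $\A\in SP_0$ and $\emptyset\neq J\subseteq[n]$, then the principal sub-tensor $(a_{i_1\cdots i_m})_{i_1,\ldots,i_m\in J}$ is in $SP_0$.
\end{itemize}
\end{Proposition}

\begin{Proposition}\label{matrix}
{\rm\cite[Chapter 3]{cps}} Let $M\in\R^{n\times n}$.
\begin{itemize}
\item[(i)] $M$ is a $P_0$-matrix (all its principal minors are nonnegative) if and only if there is no $v\neq0$ with $v_i(Mv)_i<0$ for all $i\in\supp v$. In that case $\det(M+D)>0$ for every positive diagonal matrix $D$.
\item[(ii)] Suppose that $M$ is strictly semimonotone, that is, $\max_iv_i(Mv)_i>0$ for all nonzero $v\geq0$. Then each principal submatrix of $M$ maps some positive vector to a positive vector.
\end{itemize}
\end{Proposition}

For $x\geq0$ with $K=\supp x$, define the {\it support minor}
$$
\Delta_\A(x):=\det F'(x)_{KK},\qquad \Delta_\A(0):=1.
$$
It is continuous on each set of vectors with a fixed support, and its sign is constant along open rays. We call a solution $x$ of TCP$(q,\A)$ {\it simple} if $x+F(x)+q>0$ and $\Delta_\A(x)\neq0$.

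For $d\in\R^n_{++}$, let $\A_d$ be obtained from $\A$ by adding $d_i$ to $a_{i\cdots i}$ for each $i$. Then $(\A_dx^k)_i=F_i(x)+d_ix_i^k$, and for $t>0$,
\begin{equation}\label{poly}
\Delta_{\A_{td}}(x)=\det\left[F'(x)_{KK}+tk\,{\rm diag}(d_ix_i^{k-1})_{i\in K}\right].
\end{equation}
For fixed $x$ and $d$ this is a nonzero polynomial in $t$. Hence it is nonzero for all sufficiently small $t>0$.

The next two lemmas are standard applications of the normal map \cite{robinson} and of degree theory; compare \cite[Chapter 6]{cps}, \cite[Section 2.1]{fp} and \cite{gowda17,glqx}. We prove them in the form needed here.

\begin{Lemma}\label{simple}
Let $\A\in\T_{m,n}$.
\begin{itemize}
\item[(i)] For almost every $q\in\R^n$, all solutions of TCP$(q,\A)$ are simple.
\item[(ii)] Let $x$ be a simple solution of TCP$(q,\A)$. For all $(\tilde q,\tilde\A)$ near $(q,\A)$, TCP$(\tilde q,\tilde\A)$ has a simple solution with the same support as $x$, which tends to $x$ as $(\tilde q,\tilde\A)\to(q,\A)$.
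\end{itemize}
\end{Lemma}
{\bf Proof.} Put $z^+=\max\{z,0\}$, $z^-=z^+-z$ and $\Phi_\A(z):=F(z^+)-z^-$. The formulas $z=x-F(x)-q$ and $x=z^+$ give a bijection between the solutions of TCP$(q,\A)$ and those of $\Phi_\A(z)=-q$. On each of the $2^n$ open orthants, $\Phi_\A$ is polynomial, its Jacobian matrix is block triangular, and
$$
\det\Phi_\A'(z)=\Delta_\A(z^+).
$$
Thus $x$ is simple exactly when $z$ has no zero component and $\Phi_\A'(z)$ is nonsingular.

The map $\Phi_\A$ is locally Lipschitz, so it sends the coordinate hyperplanes to a null set. By Sard's theorem, its critical values on the open orthants form a null set too. This gives (i). Part (ii) is the implicit function theorem applied to $\Phi_{\tilde\A}(z)+\tilde q=0$. \ep

\begin{Lemma}\label{count}
Let $\A$ be semi-positive and $d\in\R^n_{++}$. The solutions of TCP$(q,\A_d)$ are uniformly bounded for $q$ in a bounded set. If all solutions for a given $q$ are simple, then they are finite in number and
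$$
\sum_{x\ {\rm solves}\ {\rm TCP}(q,\A_d)}{\rm sign}\,\Delta_{\A_d}(x)=1.
$$
\end{Lemma}
{\bf Proof.} Let $\B^s:=(s\A)_d$ for $s\in[0,1]$. By semi-positivity, $\max_ix_i(\B^sx^k)_i>0$ for all nonzero $x\geq0$. Compactness and homogeneity give $c>0$ such that
$$
\max_ix_i(\B^sx^k)_i\geq c\|x\|^{k+1}\qquad(x\geq0,\ 0\leq s\leq1).
$$
A solution of TCP$(q,\B^s)$ satisfies $x_i(\B^sx^k)_i=-x_iq_i$ for all $i$, so $\|x\|^k\leq\|q\|/c$. This proves the first assertion.

It follows that the zeros of $\Phi_{\B^s}+q$ lie in an open ball independent of $s$. The degree on this ball is therefore independent of $s$. For $s=0$ the map acts on each coordinate by an increasing homeomorphism of $\R$, so the degree is one. For $s=1$, if all solutions are simple, the zeros are isolated and form a compact set, and the degree is the displayed sum. \ep

\section{Equivalent classes of $Q$-tensors within the class of diagonally oriented tensors}

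The result to be improved is the following.

\begin{Proposition}\label{hswthm}
{\rm\cite[Sections 3 and 4]{hsw}} If $\A$ is a strong $P_0$-tensor or is nonnegative, then the properties $R_0$, $R$, $ER$ and $Q$ are equivalent for $\A$.
\end{Proposition}

We first single out the points at which the strong $P_0$ inequality fails in a particular way.

\begin{Definition}
A point $y\in\R^n_+$ is a {\bf reversal point} of $\A$ if there is an $x\in\R^n_+\setminus\{y\}$, called a witness, such that
\begin{equation}\label{rev}
(x_i-y_i)F_i(y)>\max\{0,\ (x_i-y_i)F_i(x)\}\quad\mbox{whenever }x_i\neq y_i.
\end{equation}
The set of reversal points is denoted by $\V(\A)$.
\end{Definition}

As we shall see in Theorem \ref{classes}, the tensors in Proposition \ref{hswthm} have no reversal points. We allow such points and impose one inequality at each of them.

\begin{Definition}\label{do}
Let $\D(\A)$ be the set of all $d\in\R^n_{++}$ for which there are arbitrarily small $t>0$ with
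\begin{equation}\label{orient}
\Delta_{\A_{td}}(y)\geq0\qquad\mbox{for all }y\in\V(\A).
\end{equation}
We call $\A$ {\bf diagonally oriented}, and write $\A\in DO$, if $\A$ is semi-positive and $\D(\A)$ has an interior point.
\end{Definition}

The set $\D(\A)$ is a cone, and it is semi-algebraic by the Tarski--Seidenberg theorem \cite[Chapter 2]{bcr}. So the last condition says that $\dim\D(\A)=n$. One need not know $\V(\A)$ to verify (\ref{orient}): it is enough to check the inequality on all of $\R^n_+$.

\begin{Lemma}\label{open}
The set $\V(\A)$ is open relative to $\R^n_+$.
\end{Lemma}
{\bf Proof.} Let $x$ be a witness for $y$, and let $L=\supp(x-y)$. For $\tilde y\geq0$ near $y$, put $\tilde x_i=x_i$ for $i\in L$ and $\tilde x_i=\tilde y_i$ otherwise. Then $\tilde x\geq0$ is near $x$, and $\supp(\tilde x-\tilde y)=L$. The strict inequalities (\ref{rev}) persist, so $\tilde x$ is a witness for $\tilde y$. \ep

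The next lemma is the main step. Diagonal regularization is a familiar device for $P_0$-functions \cite{fk}, where it yields uniqueness of solutions. Here uniqueness is not available in advance, and we use the signed count in its place.

\begin{Lemma}\label{key}
Let $\A$ be semi-positive, let $\bar x\neq0$ solve TCP$(0,\A)$, and put $J=\supp\bar x$. Suppose that $d\in\D(\A)$ and
\begin{equation}\label{q}
q_i=-d_i\bar x_i^k\quad(i\in J),\qquad q_i>0\quad(i\notin J).
\end{equation}
Then TCP$(q,\A)$ has no simple solution.
\end{Lemma}
{\bf Proof.} Assume that $y$ is a simple solution. We reach a contradiction in four steps.

(a) {\it A perturbed problem has two simple solutions.} For $t>0$ put $x(t):=t^{-1/k}\bar x$. We have $F_i(\bar x)=0$ for $i\in J$ and $F_i(\bar x)\geq0$ for $i\notin J$. Hence
$$
\left(\A_{td}x(t)^k+q\right)_i=t^{-1}F_i(\bar x)+d_i\bar x_i^k+q_i
$$
is zero for $i\in J$ and positive for $i\notin J$. Moreover, $\Delta_{\A_{td}}(x(t))$ has the sign of $\Delta_{\A_{td}}(\bar x)$, which is nonzero for small $t$ by (\ref{poly}). So $x(t)$ is a simple solution of TCP$(q,\A_{td})$ for all small $t>0$.

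By Lemma \ref{simple}(ii), this problem also has a simple solution tending to $y$ as $t\to0$. Since $\|x(t)\|\to\infty$, the two solutions are distinct for small $t$. As $d\in\D(\A)$, we can fix such a $t$ for which (\ref{orient}) holds. Write $\B:=\A_{td}$ and $x:=x(t)$. Note that $q_i=-td_ix_i^k$ and $F_i(x)=0$ for $i\in J$.

(b) {\it Every solution $u\neq x$ of TCP$(q,\B)$ belongs to $\V(\A)$.} Let $i$ be an index with $u_i\neq x_i$.
\begin{itemize}
\item If $i\in J$ and $u_i<x_i$, feasibility gives $F_i(u)\geq td_i(x_i^k-u_i^k)>0=F_i(x)$.
\item If $i\in J$ and $u_i>x_i$, complementarity gives $F_i(u)=td_i(x_i^k-u_i^k)<0=F_i(x)$.
\item If $i\notin J$, then $u_i>0=x_i$ and $F_i(u)=-q_i-td_iu_i^k<0\leq F_i(x)$.
\end{itemize}
In each case $(x_i-u_i)F_i(u)>0\geq(x_i-u_i)F_i(x)$. Thus $x$ is a witness for $u$.

(c) {\it We have $\Delta_\B(x)>0$.} If $F'(x)_{JJ}$ is a $P_0$-matrix, this follows from (\ref{poly}) and Proposition \ref{matrix}(i). Otherwise there is a $v\neq0$ with $\supp v\subseteq J$ and $v_i(F'(x)v)_i<0$ for all $i\in\supp v$. For small $s>0$, the point $u=x+sv$ is nonnegative and has support $J$. For $i\in\supp v$ we have $F_i(x)=0$ and
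$$
(x_i-u_i)F_i(u)=-s^2v_i(F'(x)v)_i+O(s^3)>0.
$$
Hence $x+sv\in\V(\A)$, and $\Delta_\B(x+sv)\geq0$ by (\ref{orient}). Letting $s\to0$ gives $\Delta_\B(x)\geq0$. The inequality is strict because $x$ is simple.

(d) {\it The signed count.} By Lemma \ref{simple}(i), there is a sequence $q^\nu\to q$ such that all solutions of each TCP$(q^\nu,\B)$ are simple. For large $\nu$ there are at least two of them, by (a) and Lemma \ref{simple}(ii). Their signs add up to one by Lemma \ref{count}, so some solution $u^\nu$ satisfies
\begin{equation}\label{neg}
\Delta_\B(u^\nu)<0.
\end{equation}
The sequence $u^\nu$ is bounded, again by Lemma \ref{count}. After passing to a subsequence, it converges to a solution $u$ of TCP$(q,\B)$.

If $u\neq x$, then $u^\nu\in\V(\A)$ for large $\nu$, by (b) and Lemma \ref{open}. Then (\ref{neg}) contradicts (\ref{orient}). If $u=x$, then for large $\nu$ we have $u^\nu_i>0$ for $i\in J$ and $(\B(u^\nu)^k+q^\nu)_i>0$ for $i\notin J$. So $\supp u^\nu=J$ and $\Delta_\B(u^\nu)\to\Delta_\B(x)$. Then (\ref{neg}) contradicts (c). \ep

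\begin{Theorem}\label{main}
If $\A\in\T_{m,n}$ is diagonally oriented, then
$$
\A\in R_0\quad\Longleftrightarrow\quad\A\in R\quad\Longleftrightarrow\quad\A\in ER\quad\Longleftrightarrow\quad\A\in Q.
$$
These properties hold if and only if TCP$(q,\A)$ is solvable for all $q$ in a dense subset of $\R^n$.
\end{Theorem}
{\bf Proof.} By Proposition \ref{known}, the first three properties are equivalent and imply $\A\in Q$, which implies solvability on a dense set. It remains to show that if $\A\notin R_0$, then
$$
W:=\{q\in\R^n:\mbox{TCP}(q,\A)\mbox{ has no solution}\}
$$
has an interior point.

Let $\bar x\neq0$ solve TCP$(0,\A)$, and let $U\subseteq\D(\A)$ be open and nonempty. Let $E$ be the set of all $q$ that satisfy (\ref{q}) for some $d\in U$. Coordinate projections are open maps and $\bar x_i>0$ for $i\in J$, so $E$ is open and nonempty. By Lemma \ref{key}, no $q\in E$ admits a simple solution. By Lemma \ref{simple}(i), almost every $q\in E$ therefore lies in $W$.

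Thus $W$ has positive measure. It is semi-algebraic by the Tarski--Seidenberg theorem. A semi-algebraic set with empty interior lies in the zero set of a nonzero polynomial and is null \cite[Chapter 2]{bcr}. Hence $W$ has an interior point. \ep

\section{Subclasses of diagonally oriented tensors and sharpness}

We now give sufficient conditions for membership in $DO$ that do not mention reversal points. The first shows that Theorem \ref{main} contains Proposition \ref{hswthm}.

\begin{Theorem}\label{classes}
Each of the following conditions implies $\A\in DO$, and hence the equivalences of Theorem \ref{main}.
\begin{itemize}
\item[(i)] $\A$ is a strong $P_0$-tensor or is nonnegative.
\item[(ii)] For each $x\geq0$, the matrix $F'(x)$ is either a $P_0$-matrix or nonnegative. The alternative may depend on $x$.
\item[(iii)] There is a nonempty open set $U\subseteq\R^n_{++}$ with the following property: for each $d\in U$ there are arbitrarily small $t>0$ such that TCP$(q,\A_{td})$ has at most one solution for almost every $q$.
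\end{itemize}
In cases (i) and (ii), $\D(\A)=\R^n_{++}$.
\end{Theorem}
{\bf Proof.} (i) Both kinds of tensors are semi-positive, so it suffices to show that $\V(\A)=\emptyset$. Suppose that $x$ is a witness for $y$. Then $(x_i-y_i)(F_i(x)-F_i(y))<0$ whenever $x_i\neq y_i$, which is impossible if $\A\in SP_0$. If $\A$ is nonnegative, then $F(y)\geq0$, so (\ref{rev}) forces $x\geq y$. This gives $F(x)\geq F(y)$, contradicting the same inequality.

(ii) We first prove the following claim, adapting an argument of Gale and Nikaid\^o \cite{gn}:
\begin{equation}\label{semimon}
\mbox{if }0\leq y\leq x\mbox{ and }x\neq y,\mbox{ then }x_i>y_i\mbox{ and }F_i(x)\geq F_i(y)\mbox{ for some }i.
\end{equation}
Suppose that it fails for $x$ and $y$. Put $G(z)=F(z)+\varepsilon z$, with $\varepsilon>0$ so small that $G_i(x)<G_i(y)$ whenever $x_i>y_i$. By hypothesis and Proposition \ref{matrix}(i), $G'(z)$ is strictly semimonotone for all $z\geq0$. The set
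$$
Z:=\{z\neq y:\ y\leq z\leq x,\ (z_i-y_i)(G_i(z)-G_i(y))\leq0\mbox{ for all }i\}
$$
contains $x$. If a sequence $z^\nu\in Z$ converged to $y$, a limit point $v\geq0$ of $(z^\nu-y)/\|z^\nu-y\|$ would satisfy $v_i(G'(y)v)_i\leq0$ for all $i$, which is impossible. So $Z$ is compact.

Let $z$ minimize $e^Tz$ on $Z$, and put $L=\supp(z-y)$. By Proposition \ref{matrix}(ii), there is a $v\geq0$ with support $L$ and $(G'(z)v)_i>0$ for $i\in L$. Then $z-sv\in Z$ for small $s>0$, contrary to minimality. This proves (\ref{semimon}).

Taking $y=0$ in (\ref{semimon}) shows that $\A$ is semi-positive. Now let $y\in\V(\A)$ have a witness $x$. If $F'(y)$ were nonnegative, Euler's identity would give $F(y)=F'(y)y/k\geq0$. Then (\ref{rev}) would give $x\geq y$ and $F_i(x)<F_i(y)$ whenever $x_i>y_i$, contrary to (\ref{semimon}). So $F'(y)$ is a $P_0$-matrix, and (\ref{orient}) holds for all $d>0$ and $t>0$.

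(iii) Fix $d\in U$, and call $t$ good if it has the stated property. For good $t$, no problem TCP$(q,\A_{td})$ has two simple solutions, since both would persist for all nearby $q$. Given $t>0$ and $y\geq0$, choose $q(t,y)$ whose $i$th component is $-(\A_{td}y^k)_i$ for $i\in\supp y$, and exceeds $|(\A_{td}y^k)_i|$ otherwise. If $\Delta_{\A_{td}}(y)\neq0$, then $y$ is a simple solution of TCP$(q(t,y),\A_{td})$.

Suppose that $\A$ is not semi-positive. Then some nonzero $y\geq0$ has $F_i(y)<0$ for all $i\in\supp y$. For small good $t$ we have $q(t,y)>0$, and $\Delta_{\A_{td}}(y)\neq0$ by (\ref{poly}). So $0$ and $y$ are both simple solutions, a contradiction.

Next suppose that $t$ is good and $\Delta_{\A_{td}}(y)<0$ for some $y\geq0$. By Lemma \ref{simple}(ii), for almost every $q$ near $q(t,y)$ the problem TCP$(q,\A_{td})$ has exactly one solution, which is simple and has a negative support minor. This contradicts Lemma \ref{count}. Therefore $U\subseteq\D(\A)$. \ep

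Condition (ii) holds, in every order, for $F(x)=M(x_1^k,\ldots,x_n^k)^T$ with $M$ a $P_0$-matrix. It also holds when $F$ is the gradient of a form that is convex on $\R^n_+$. In the next example both alternatives in (ii) are needed.

\begin{Example}
Let $\A\in\T_{3,2}$ satisfy $F(x)=(x_1^2+x_2^2,\ x_2^2+2x_1x_2-x_1^2)^T$. Then $\A\in DO\cap Q$, although $\A$ is neither nonnegative nor a strong $P_0$-tensor.
\end{Example}

Indeed,
$$
F'(x)=2\begin{pmatrix}x_1&x_2\\x_2-x_1&x_1+x_2\end{pmatrix}
$$
is nonnegative for $x_2\geq x_1\geq0$ and is a $P_0$-matrix for $x_1\geq x_2\geq0$. It has a negative entry at $(1,0)^T$ and a negative determinant at $(0,1)^T$. The pair $x=(-1,0)^T$, $y=0$ violates the strong $P_0$ condition. Finally, $x_1F_1(x)=x_2F_2(x)=0$ forces $x=0$, so $\A\in R_0$ and hence $\A\in Q$.

The following family shows how narrow the cone in Definition \ref{do} is allowed to be.

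\begin{Example}\label{family}
Let $m\geq3$, $n\geq4$ and $0<\alpha\leq1$. Put $g=x_1^{k-1}x_3$ and $h=x_2^{k-1}x_4$, and let $\A\in\T_{m,n}$ satisfy
$$
F_1=g+\alpha h,\quad F_2=\alpha g+h,\quad F_3=x_3^k-x_1^k+x_2^k,\quad F_4=x_4^k+x_1^k-x_2^k,
$$
and $F_i=x_i^k$ for $i\geq5$. Then:
\begin{itemize}
\item[(a)] $\A$ is semi-positive and $\A\notin R_0$;
\item[(b)] $\Delta_{\A_d}(y)>0$ for all $y\geq0$ and all $d>0$ with $\alpha d_1\leq d_2$ and $\alpha d_2\leq d_1$;
\item[(c)] TCP$(q,\A)$ is solvable whenever $q_2\geq\alpha q_1$ or $q_1\geq\alpha q_2$.
\end{itemize}
\end{Example}

We verify the three claims in turn.

(a) On $\R^n_+$ we have $F_1,F_2\geq0$, and $F_i=x_i^k$ for all $i\geq3$ when $x_1=x_2=0$. So $\A$ is semi-positive. The map $F$ vanishes at $\bar x=(1,1,0,\ldots,0)^T$.

(b) Let $K=\supp y$. Each index $i\geq5$ in $K$ contributes a positive factor to the minor, so we may assume $K\subseteq[4]$. Divide column $j$ of the matrix defining $\Delta_{\A_d}(y)$ by $ky_j^{k-1}$, for each $j\in K$. The result is $N_{KK}$, where
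$$
N=\begin{pmatrix}
d_1+g_1&\alpha h_2&g_3&\alpha h_4\\
\alpha g_1&d_2+h_2&\alpha g_3&h_4\\
-1&1&1+d_3&0\\
1&-1&0&1+d_4
\end{pmatrix}.
$$
Here $g_j=\partial_jg(y)/(ky_j^{k-1})>0$ for $j=1,3$ if $\{1,3\}\subseteq K$. Otherwise $g$ vanishes on all vectors with support $K$, because $k\geq2$, and we put $g_1=g_3=0$. The numbers $h_2,h_4\geq0$ are defined in the same way from $h$ and $\{2,4\}$.

Put $a=g_3/(1+d_3)$ and $b=h_4/(1+d_4)$. Eliminate the indices in $K\cap\{3,4\}$, whose pivots are positive. Since $a=0$ if $3\notin K$ and $b=0$ if $4\notin K$, the Schur complement is the principal submatrix, indexed by $K\cap\{1,2\}$, of
$$
S=\begin{pmatrix}d_1&0\\0&d_2\end{pmatrix}
+\begin{pmatrix}1&\alpha\\\alpha&1\end{pmatrix}
\begin{pmatrix}g_1+a&-a\\-b&h_2+b\end{pmatrix}.
$$
If $K\cap\{1,2\}$ is empty, nothing remains to check. If it is $\{1\}$, then $b=0$ and $S_{11}>0$; the case $\{2\}$ is symmetric. If it is $\{1,2\}$, we use
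\begin{align*}
\det S={}&d_1d_2+d_1h_2+d_2g_1+a(d_2-\alpha d_1)+b(d_1-\alpha d_2)\\
&+(1-\alpha^2)(g_1h_2+g_1b+ah_2)>0.
\end{align*}

(c) By the symmetry $1\leftrightarrow2$, $3\leftrightarrow4$, we may assume $q_2\geq\alpha q_1$. For $s\geq0$ put
$$
x_1=s,\quad x_2=0,\quad x_3=[(s^k-q_3)^+]^{1/k},\quad x_4=[(-s^k-q_4)^+]^{1/k},
$$
and $x_i=[(-q_i)^+]^{1/k}$ for $i\geq5$. All conditions of TCP$(q,\A)$ with index at least $3$ hold. Moreover $h=0$, and $g$ is a continuous function of $s$ that vanishes at $0$ and tends to infinity. If $q_1\geq0$, take $s=0$. If $q_1<0$, take $s$ with $g=-q_1$. In both cases the conditions with index $1$ hold, and $F_2+q_2\geq\alpha(g+q_1)\geq0$. So $x$ is a solution.

\begin{Proposition}\label{sharp}
Let $m\geq3$ and $n\geq4$.
\begin{itemize}
\item[(i)] There is an $\A\in DO\setminus Q$ such that every open orthant contains a nonempty open set of vectors $q$ for which TCP$(q,\A)$ is solvable. This tensor satisfies neither (i) nor (ii) of Theorem \ref{classes}.
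\item[(ii)] There is a semi-positive $\A\in Q\setminus R_0$ with $e\in\D(\A)$ and $\dim\D(\A)=n-1$. Thus the requirement $\dim\D(\A)=n$ in Theorem \ref{main} cannot be lowered.
\end{itemize}
\end{Proposition}
{\bf Proof.} (i) Take $\alpha<1$ in Example \ref{family}. By (a) and (b), $\A\in DO\setminus R_0$, so $\A\notin Q$. Every open orthant meets one of the open half-spaces $q_2>\alpha q_1$ and $q_1>\alpha q_2$, on which (c) applies. If $\D(\A)$ were all of $\R^n_{++}$, Lemmas \ref{key} and \ref{simple}(i) would make almost every $q$ in some open orthant unsolvable. So the last assertion follows from Theorem \ref{classes}.

(ii) Take $\alpha=1$. Then $\A\in Q\setminus R_0$ by (a) and (c), and $\D(\A)\supseteq\{d>0:d_1=d_2\}$ by (b). Theorem \ref{main} excludes $\dim\D(\A)=n$. \ep

\section{$Q$-tensors, strong $P_0$-tensors and $P_0'$-tensors}

In this section we return to strong $P_0$-tensors and examine when the equivalent properties of Theorem \ref{main} hold. We use the known fact \cite{mr} that $\A\in SP_0$ makes $F'(x)$ a $P_0$-matrix for every $x\in\R^n$. Indeed, if $v\neq0$ satisfied $v_i(F'(x)v)_i<0$ on its support, the points $x$ and $x+sv$ would violate the definition for small $s>0$.

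We begin with odd orders. The proof uses the standard degeneration of a polynomial to an initial monomial, followed by a parity argument for the directed graph of the exponents.

\begin{Lemma}\label{zero}
If $m$ is odd, $n\geq1$ and $\A\in\T_{m,n}\cap SP_0$, then $F_i\equiv0$ for some $i\in[n]$.
\end{Lemma}
{\bf Proof.} Suppose that no $F_i$ vanishes identically.

(a) {\it Reduction to monomials.} Choose $w\in\R^n$ such that distinct exponent vectors $\beta$ of degree $k$ have distinct weights $w^T\beta$. Let
$$
G_i(x)=c_i\prod_{j=1}^nx_j^{b_{ij}},\qquad c_i\neq0,
$$
be the term of $F_i$ of largest weight, and let $\mu_i$ be that weight. For $s>0$, consider the map with components $s^{-\mu_i}F_i(s^{w_1}x_1,\ldots,s^{w_n}x_n)$. Its Jacobian matrices arise from those of $F$ by positive row and column scalings, so they are $P_0$-matrices. Its coefficients converge to those of $G$ as $s\to\infty$. Hence $G'(x)$ is a $P_0$-matrix for every $x$.

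The matrix $B=(b_{ij})$ is nonnegative, and each of its row sums is the positive even number $k$. If $x$ has no zero component, then $\partial_jG_i(x)=b_{ij}G_i(x)/x_j$. Therefore
\begin{equation}\label{mono}
\det B_{LL}\prod_{i\in L}\frac{G_i(x)}{x_i}=\det G'(x)_{LL}\geq0\qquad\mbox{for all }L\subseteq[n].
\end{equation}

(b) {\it The directed graph.} Draw an arc $i\to j$ when $b_{ij}>0$, with loops allowed. Let $C$ be a strongly connected component that no arc leaves. Every vertex has an outgoing arc, so $C$ contains a closed walk of positive length. Let $p\geq1$ be the greatest common divisor of the lengths of the closed walks in $C$. There is a partition $C=C_0\cup\cdots\cup C_{p-1}$ such that every arc starting in $C_r$ ends in $C_{r+1}$, with subscripts taken modulo $p$ \cite[Section 3.4]{br}.

Put $\sigma_j=-1$ for $j\in C_0$ and $\sigma_j=1$ otherwise. For $i\in C_r$, the monomial $G_i$ has even degree and involves only variables indexed by $C_{r+1}$. Thus $G_i(\sigma)=G_i(e)=c_i$ for all $i\in C$.

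(c) {\it The parity argument.} Let $L\subseteq C$ and $\det B_{LL}\neq0$. The values of the left side of (\ref{mono}) at $e$ and at $\sigma$ are both positive, and they differ by the factor $(-1)^{|L\cap C_0|}$. So $|L\cap C_0|$ is even.

Also, some permutation $\pi$ of $L$ satisfies $b_{i\pi(i)}>0$ for all $i\in L$. It maps $L\cap C_r$ injectively into $L\cap C_{r+1}$ for each $r$, so these $p$ sets have equal size. Hence $2p$ divides $|L|$. It follows that
$$
\det(I-\lambda B_{CC})=\sum_{L\subseteq C}(-\lambda)^{|L|}\det B_{LL}
$$
is a polynomial in $\lambda^{2p}$. The power series identity
$$
-\log\det(I-\lambda B_{CC})=\sum_{\ell\geq1}\frac{\lambda^\ell}{\ell}\,{\rm tr}\left((B_{CC})^\ell\right)
$$
now shows that ${\rm tr}((B_{CC})^\ell)=0$ unless $2p$ divides $\ell$. Since $B$ is nonnegative, a closed walk of length $\ell$ in $C$ makes this trace positive. So $2p$ divides the length of every closed walk in $C$, contrary to the definition of $p$. \ep

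\begin{Theorem}\label{odd}
Let $m$ be odd and $\A\in\T_{m,n}\cap SP_0$. The indices can be renumbered so that $F_1\equiv0$ and, for every $i\geq2$,
\begin{equation}\label{tri}
x_1=\cdots=x_{i-1}=0\quad\Longrightarrow\quad F_i(x)=0.
\end{equation}
In particular, $\A$ belongs to none of the classes $R_0$, $R$, $ER$ and $Q$.
\end{Theorem}
{\bf Proof.} By Lemma \ref{zero}, we may number the indices so that $F_1\equiv0$. The principal sub-tensor on $\{2,\ldots,n\}$ is in $SP_0$ by Proposition \ref{known}(iii), and its map is $(F_2,\ldots,F_n)$ restricted to $x_1=0$. Applying the lemma to it and continuing in this way gives (\ref{tri}).

Consequently $F$ vanishes at $(0,\ldots,0,1)^T$, so $\A$ is not in $R_0$, $R$ or $ER$. Since $F_1\equiv0$, TCP$(-e,\A)$ has no solution. \ep

The conjecture of \cite{hsw} follows.

\begin{Corollary}
For all $m\geq3$ and $n\geq2$, the set $\T_{m,n}\cap SP_0$ is a proper subset of $\T_{m,n}\cap P_0'$.
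\end{Corollary}
{\bf Proof.} Let $\A\in SP_0$ and $x\neq0$. If $m$ is even, take $y=0$ in the definition of $SP_0$, and note that $x_i^k$ has the sign of $x_i$; this case is in \cite{hsw}. If $m$ is odd, use the numbering of Theorem \ref{odd} and let $i$ be the first index with $x_i\neq0$. Then $x_i^kF_i(x)=0$. In both cases $\A\in P_0'$.

To see that the inclusion is proper, take $F_2=x_1x_2^{k-1}$ and $F_i=0$ for $i\neq2$. The $P_0'$ condition holds with $i=1$ when $x_1\neq0$, and $F(x)=0$ when $x_1=0$. But $\partial_2F_2$ takes negative values, so this tensor is not in $SP_0$. \ep

For even orders, the $Q$ property of a strong $P_0$-tensor can sometimes be certified by evaluating each principal minor at a single point.

\begin{Theorem}
Let $\A\in\T_{m,n}\cap SP_0$. Suppose that for each nonempty $J\subseteq[n]$ there is a $y\geq0$ with $\supp y=J$ and $\Delta_\A(y)\neq0$. Then $\A\in Q$.
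\end{Theorem}
{\bf Proof.} Otherwise TCP$(0,\A)$ has a solution $\bar x\neq0$, by Proposition \ref{hswthm}. After passing to the principal sub-tensor on $\supp\bar x$, we have $\bar x>0$, $F(\bar x)=0$ and $\det F'\not\equiv0$.

The polynomial map $F:\mathbb{C}^n\to\mathbb{C}^n$ is then dominant. So there are a nonzero polynomial $\psi$ and an integer $N$ such that every $u\in\mathbb{C}^n$ with $\psi(u)\neq0$ has exactly $N$ complex preimages, at each of which $F'$ is nonsingular \cite[Chapter 3]{mumford}. If such a $u$ is real, its nonreal preimages occur in conjugate pairs. Its number of real preimages is therefore congruent to $N$ modulo $2$.

This number is at most one. Otherwise the implicit function theorem would give two real solutions of $F(x)+\varepsilon x=u$ for small $\varepsilon>0$, whereas $\A\in SP_0$ makes $x\mapsto F(x)+\varepsilon x$ injective. The number equals one for some such $u$, because $F(\R^n)$ has an interior point. Hence $N$ is odd.

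Choose $u>0$ with $\psi(u)\neq0$. Since $N$ is odd, $F(z)=u$ for some $z\in\R^n$. For small $\lambda>0$ we have $\bar x-\lambda z>0$ and $F(\bar x)-F(\lambda z)=-\lambda^ku<0$. This contradicts $\A\in SP_0$. \ep

\section{Conclusions}

We proved that the $R_0$, $R$, $ER$ and $Q$ properties, and solvability for a dense set of vectors, are equivalent for diagonally oriented tensors. This class strictly contains the strong $P_0$-tensors and the nonnegative tensors, so one theorem extends both equivalence theorems of \cite{hsw}. For $m\geq3$ and $n\geq4$, the dimension required of the cone of diagonal perturbations is best possible. We also found a triangular structure in strong $P_0$-tensors of odd order, and used it to prove that every strong $P_0$-tensor is a $P_0'$-tensor.

Diagonal orientation is a sufficient condition for the equivalence; we have not characterized all semi-positive $Q$-tensors. We have also left open whether the dimension requirement is sharp for $n=2$ and $n=3$.

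\begin{thebibliography}{99}

\bibitem{ac} M. Aganagi\'c and R.W. Cottle, A note on $Q$-matrices, Math. Program. 16 (1979), 374--377.

\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

\bibitem{br} R.A. Brualdi and H.J. Ryser, Combinatorial Matrix Theory, Cambridge University Press, 1991.

\bibitem{cps} R.W. Cottle, J.-S. Pang and R.E. Stone, The Linear Complementarity Problem, Academic Press, 1992.

\bibitem{danao} R.A. Danao, $Q$-matrices and boundedness of solutions to linear complementarity problems, J. Optim. Theory Appl. 83 (1994), 321--332.

\bibitem{dlq} W. Ding, Z. Luo and L. Qi, $P$-tensors, $P_0$-tensors, and their applications, Linear Algebra Appl. 555 (2018), 336--354.

\bibitem{fk} F. Facchinei and C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems, SIAM J. Control Optim. 37 (1999), 1150--1161.

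\bibitem{fp} F. Facchinei and J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, 2003.

\bibitem{gn} D. Gale and H. Nikaid\^o, The Jacobian matrix and global univalence of mappings, Math. Ann. 159 (1965), 81--93.

\bibitem{gowda90} M.S. Gowda, On $Q$-matrices, Math. Program. 49 (1990), 139--141.

\bibitem{gowda17} M.S. Gowda, Polynomial complementarity problems, arXiv:1609.05267.

\bibitem{glqx} M.S. Gowda, Z. Luo, L. Qi and N. Xiu, $Z$-tensors and complementarity problems, arXiv:1510.07933.

\bibitem{hsw} Z.-H. Huang, Y.-Y. Suo and J. Wang, On $Q$-tensors, arXiv:1509.03088.

\bibitem{me} S.M. Miri and S. Effati, A proof of Stone's conjecture on fully semimonotone matrices, arXiv:2612.48030.

\bibitem{mr} J. Mor\'e and W. Rheinboldt, On $P$- and $S$-functions and related classes of $n$-dimensional nonlinear mappings, Linear Algebra Appl. 6 (1973), 45--68.

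\bibitem{mumford} D. Mumford, Algebraic Geometry I: Complex Projective Varieties, Springer, 1976.

\bibitem{pang} J.-S. Pang, On $Q$-matrices, Math. Program. 17 (1979), 243--247.

\bibitem{robinson} S.M. Robinson, Normal maps induced by linear transformations, Math. Oper. Res. 17 (1992), 691--714.

\bibitem{sp} S. Sharma and K. Palpandi, A criterion for $Q$-tensors, arXiv:2304.08119.

\bibitem{sq-p} Y. Song and L. Qi, Properties of some classes of structured tensors, J. Optim. Theory Appl. 165 (2015), 854--873.

\bibitem{sq-q} Y. Song and L. Qi, Properties of tensor complementarity problem and some classes of structured tensors, arXiv:1412.0113.

\bibitem{whb} Y. Wang, Z.-H. Huang and X.-L. Bai, Exceptionally regular tensors and tensor complementarity problems, arXiv:1508.06422.

\end{thebibliography}
\end{document}
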